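\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}

\title[Nodal profile control by a change of time]{Nodal profile control for networks of geometrically exact beams by a change of time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{AMS subject classification. 35L50, 35R02, 93B05, 74K10.\\
\indent\textit{Keywords.} Geometrically exact beam, networks, nodal profile controllability, change of time.}

\begin{document}

\begin{abstract}
Leugering, Rodriguez and Wang proved the local exact controllability of nodal profiles for an A-shaped network of geometrically exact beams in the intrinsic formulation. For smoothly diagonalizable coefficients and small compatible $C^1$ data, two boundary controls can impose, after an explicit waiting time, any small $C^1$ profile that respects the transmission conditions at the apex. We give a short, self-contained proof with the same waiting time. We shift time by a continuous function on the network, so steep along the control paths that all characteristics there run from the apex to the controls. The control problem then becomes a single forward problem, and the theorem follows by applying one elementary well-posedness lemma twice. Under the same assumptions on coefficients and data, the argument covers every network with disjoint control paths whose travel times allow such a shift, and it shortens the waiting time for some A-shaped networks.
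\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\noindent\textbf{Nodal profile controllability.}
In a nodal profile control problem, the state of a network must follow a given function of time at a \emph{charged node}, after some waiting time, while the controls act at other nodes. The problem was posed for gas networks by Gugat, Herty and Schleper \cite{GHS}. It was developed for quasilinear hyperbolic systems by Li and coauthors \cite{Li,LWG}, and networks with cycles were treated in \cite{ZLL,LZ}.

The approach of Li and coauthors is the constructive method of Li and Rao \cite{LR}; see \cite[Section 2]{HO} for a recent account. One first computes an auxiliary forward solution and joins its trace to the profile. The solution is then rebuilt piece by piece. Along the control paths this is done \emph{sidewise}, with $x$ as evolution variable. Since a sidewise problem accepts only half of the initial data, the other half has to be recovered afterwards, by uniqueness in suitable domains of determinacy.

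\medskip
\noindent\textbf{Geometrically exact beams.}
In the intrinsic model of Hodges \cite{Hodges} (IGEB), a beam undergoing large motions is described by a semilinear hyperbolic system of twelve equations. Leugering, Rodriguez and Wang \cite[Theorem 2.5]{LRW} proved local nodal profile controllability for five such beams forming the letter A; see also \cite[Chapter 5]{Thesis}. Their proof, the only one we know of, follows \cite{ZLL}. After the auxiliary solution, it solves four sidewise problems with artificial boundary conditions and a further forward problem on the crossbar. Three uniqueness arguments then recover the initial data. It also relies on the semi-global theory of quasilinear systems \cite{LJ,Wang} and on uniqueness for one-sided problems \cite{LWG}.

\subsection{Our contributions}
We reprove \cite[Theorem 2.5]{LRW} in full (Theorem \ref{th:control} below). The proof rests on one observation. Under the change of time $s=t-\theta(x)$,
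\begin{equation}\label{eq:idea}
\partial_x y+A^{-1}\partial_t y=F(x,y)
\quad\text{becomes}\quad
\partial_x u+\big(A^{-1}-\theta'\,\mathbf I\big)\partial_s u=F(x,u),
\end{equation}
where $u(x,s)=y(x,s+\theta(x))$. If $\theta$ decreases fast enough along a beam, then all eigenvalues of the new matrix are positive. The forward problem on that beam then takes the whole state as data at one end, and nothing at the other. This is what the control problem asks for. If $\theta$ is continuous on the network, the transmission conditions keep their form. As a result:
\begin{enumerate}
\item The controlled solution is obtained on all beams at once, from one forward problem. There are no sidewise problems and no artificial conditions at the final time.
\item The initial data need not be recovered, because the auxiliary solution is left untouched for $t\le\theta(x)$.
\item The only tool is Lemma \ref{lem:wp}, which we prove by the contraction principle. Its hypothesis at the nodes is checked from the sign of the mechanical power, without computing any nodal matrix.
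\end{enumerate}

The auxiliary solution, the interpolation at the charged node and the reading of controls as traces come from the constructive method. Shifting time by a function of $x$ and moving the input to the uncontrolled boundary are ideas used for semilinear systems on an interval by Strecker and Aamo \cite{SA} and by Strecker, Aamo and Cantoni \cite{SAC1,SAC2}. Their designs work on the characteristic lines that carry the input, and they are the closest precedent we know for \eqref{eq:idea}. What we add is a shift strictly steeper than every characteristic and matched at the nodes, so that the whole network, cycle included, remains an ordinary mixed problem. The technique behind Lemma \ref{lem:wp} is classical \cite{CL}, and so is the energy argument at the nodes \cite{Friedrichs}.

\subsection{Notation}
Identity matrices are written $\mathbf I$. A family $(y_i)_i$ indexed by the beams is written $y$, and its norm is the sum of the norms of its members. A \emph{solution} is always of class $C^1$ on closed rectangles. The letter $c$ denotes positive constants that may depend on the coefficients and on the given times, but not on the data.

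\subsection{Outline}
Section \ref{sec:model} states the model and the results. Well-posedness is proved in Section \ref{sec:exist} and controllability in Section \ref{sec:control}. Section \ref{sec:conclusion} deals with other networks and with shorter waiting times.

\section{The model and main results}\label{sec:model}

\subsection{Dynamics of one beam}
The state of beam $i$ is $y_i=(v_i,z_i)\colon[0,\ell_i]\times[0,T]\to\R^6\times\R^6$. Here $v_i$ collects the linear and angular velocities, and $z_i$ the internal forces and moments. The IGEB model is
\begin{equation}\label{eq:beam}
\partial_t y_i+A_i(x)\partial_x y_i+\overline B_i(x)y_i=\overline g_i(x,y_i),
\qquad
A_i=-\begin{bmatrix}0&\mathbf M_i^{-1}\\ \mathbf C_i^{-1}&0\end{bmatrix},
\end{equation}
where the mass and flexibility matrices $\mathbf M_i(x),\mathbf C_i(x)\in\R^{6\times6}$ are symmetric positive definite. The matrix $\overline B_i$ is continuous, and the components of $\overline g_i(x,\cdot)$ are quadratic forms with coefficients continuous in $x$. Their expressions are given in \cite[Section 2.1]{LRW}; our results hold for all $\overline B_i,\overline g_i$ with these properties.

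\subsection{Dynamics of the network}
The beams $i=1,\dots,N$ are the edges of a finite oriented graph, and each joins two distinct nodes. Let $\mathcal I^n$ be the set of edges incident with the node $n$. For $i\in\mathcal I^n$, let $\mathbf x_i^n\in\{0,\ell_i\}$ be the end lying at $n$. Set $\tau_i^n=-1$ if $\mathbf x_i^n=0$ and $\tau_i^n=1$ otherwise. Orthogonal $6\times 6$ matrices $\overline R_i(x)$ describe the undeformed beams. At a multiple node, the \emph{transmission conditions} are the continuity and Kirchhoff conditions
\begin{equation}\label{eq:trans}
(\overline R_iv_i)(\mathbf x_i^n,t)\ \text{ is independent of } i\in\mathcal I^n,
\qquad
\sum_{i\in\mathcal I^n}\tau_i^n(\overline R_iz_i)(\mathbf x_i^n,t)=q_n(t).
\end{equation}
A simple node carries either a Neumann or a Dirichlet condition,
\begin{equation}\label{eq:simple}
\tau_i^nz_i(\mathbf x_i^n,t)=q_n(t)\qquad\text{or}\qquad v_i(\mathbf x_i^n,t)=q_n(t).
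\end{equation}
The \emph{IGEB network} consists of \eqref{eq:beam}--\eqref{eq:simple} and the initial condition $y(\cdot,0)=y^0$.

\subsection{Main results}

\begin{definition}\label{def:compat}
Let $y_i^1=(v_i^1,z_i^1)=-A_i\frac{d}{dx}y_i^0-\overline B_iy_i^0+\overline g_i(\cdot,y_i^0)$. The data are \emph{compatible} at the node $n$ if $y^0$ satisfies the conditions at $n$ with right-hand side $q_n(0)$, and $y^1$ satisfies them with right-hand side $q_n'(0)$.
\end{definition}

These are the usual first-order compatibility conditions, and they are necessary for a solution to exist. The next assumption is \cite[Assumption 1]{LRW}, with $C^2$ weakened to $C^1$.

\begin{assumption}\label{as}
For each $i$, the matrices $\mathbf M_i,\mathbf C_i$ are $C^1$, and
$(\mathbf C_i^{1/2}\mathbf M_i\mathbf C_i^{1/2})^{-1}=U_i^\intercal D_i^2U_i$
for some $C^1$ matrices $U_i,D_i$, with $U_i(x)$ orthogonal and $D_i(x)$ diagonal and positive definite.
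\end{assumption}

We first obtain the well-posedness statement \cite[Theorem 2.3]{LRW}.

\begin{theorem}\label{th:exist}
Under Assumption \ref{as}, an IGEB network has at most one solution. For each $T>0$ there are $\delta_0,c>0$ such that, if the $C^1$ data are compatible at all nodes and $\|y^0\|_{C^1}+\sum_n\|q_n\|_{C^1}\le\delta_0$, then a solution exists on $[0,T]$ and $\|y\|_{C^1}\le c\,(\|y^0\|_{C^1}+\sum_n\|q_n\|_{C^1})$.
\end{theorem}

The \emph{A-shaped network} (Fig.~\ref{fig}) has five nodes and five edges. Oriented from $x=0$ to $x=\ell_i$, the edges $1,\dots,5$ are
\[
1\to2,\qquad 1\to3,\qquad 2\to3,\qquad 2\to4,\qquad 3\to5 .
\]
The simple nodes $4$ and $5$ carry Neumann conditions, whose right-hand sides are the controls. The eigenvalues $\lambda_i^k$ of $A_i$ are the diagonal entries of $\pm D_i$ (see Subsection \ref{sub:hyp}). We set
\[
\Lambda_i(x)=\max_k|\lambda_i^k(x)|^{-1},\qquad
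T_i=\int_0^{\ell_i}\Lambda_i(x)\,dx,\qquad
\overline T=\max\{T_1,T_2\}+\max\{T_4,T_5\}.
\]

\begin{theorem}\label{th:control}
Consider the A-shaped network under Assumption \ref{as}, and let $T>T^*>\overline T$. There are $\delta_0,c>0$ with the following property. Suppose that
\begin{enumerate}
\item[(i)] $y_i^0\in C^1([0,\ell_i];\R^{12})$ and $q_1,q_2,q_3\in C^1([0,T];\R^6)$ are compatible at the nodes $1,2,3$;
\item[(ii)] the profiles $\overline y_1,\overline y_2\in C^1([T^*,T];\R^{12})$ satisfy \eqref{eq:trans} at the node $1$;
\item[(iii)] $d:=\|y^0\|_{C^1}+\sum_{n=1}^3\|q_n\|_{C^1}+\sum_{i=1}^2\|\overline y_i\|_{C^1}\le\delta_0$.
\end{enumerate}
Then there are controls $q_4,q_5\in C^1([0,T];\R^6)$ for which the network has a unique solution $y$ on $[0,T]$, and
\[
y_i(0,t)=\overline y_i(t)\quad(i=1,2,\ \ t\in[T^*,T]),
\qquad
\|y\|_{C^1}+\|q_4\|_{C^1}+\|q_5\|_{C^1}\le c\,d .
\]
\end{theorem}

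\begin{remark}
In \cite[Theorem 2.5]{LRW}, the solution and the controls are bounded by a given $\varepsilon$ when each datum is bounded by $\delta$ and each profile by $\gamma$. This follows on taking $\delta=\gamma=\frac1{10}\min\{\delta_0,\varepsilon/c\}$. That paper also transfers the theorem to the model written in positions and rotations. The transfer uses only the statement of the theorem, and we do not revisit it.
\end{remark}

\section{Existence and uniqueness}\label{sec:exist}

\subsection{A well-posedness lemma}
Let $y^\partial(t)=(y_i(0,t),y_i(\ell_i,t))_i\in\R^{24N}$ denote the boundary values of $y$. For a constant matrix $\mathcal B\in\R^{12N\times24N}$, consider
\begin{equation}\label{eq:gen}
\partial_xy_i+S_i(x)\partial_ty_i=F_i(x,y_i),\qquad
\mathcal By^\partial(t)=h(t),\qquad y(\cdot,0)=y^0 .
\end{equation}
Our first hypothesis is:
\begin{itemize}
\item[(H1)] There are invertible $C^1$ matrices $L_i(x)$ such that $L_iS_iL_i^{-1}$ is diagonal, with continuous and nowhere vanishing diagonal entries. Each $F_i(x,\cdot)$ is a polynomial map without constant term, whose coefficients are continuous in $x$.
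\end{itemize}
The \emph{entering subspace} at $x=0$ is spanned by the eigenvectors of $S_i(0)$ with positive eigenvalues. At $x=\ell_i$ it is spanned by the eigenvectors of $S_i(\ell_i)$ with negative eigenvalues. Let $E\subset\R^{24N}$ be the product of these subspaces over all ends. Each eigenvalue keeps its sign along its edge, so $\dim E=12N$. The second hypothesis is:
\begin{itemize}
\item[(H2)] $E\cap\ker\mathcal B=\{0\}$.
\end{itemize}
As in Definition \ref{def:compat}, put $y_i^1=S_i^{-1}\big(F_i(\cdot,y_i^0)-\frac d{dx}y_i^0\big)$. The data are compatible if $\mathcal B(y^0)^\partial=h(0)$ and $\mathcal B(y^1)^\partial=h'(0)$.

\begin{lemma}\label{lem:wp}
Under \textup{(H1)} and \textup{(H2)}, System \eqref{eq:gen} has at most one solution. For each $T>0$ there are $\delta_0,c>0$ such that, for compatible $C^1$ data with $d:=\|y^0\|_{C^1}+\|h\|_{C^1}\le\delta_0$, a solution exists on $[0,T]$ and $\|y\|_{C^1}\le cd$.
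\end{lemma}

\begin{proof}
Replacing $y_i$ by $L_iy_i$ preserves the form of the system, the hypotheses and compatibility. We may thus take $S_i$ diagonal. Then $y^\partial$ splits into entering components $y^{\rm e}$ and leaving components $y^{\rm l}$. By (H2), $\mathcal B$ maps $E$ bijectively onto $\R^{12N}$, so the boundary condition reads
\begin{equation}\label{eq:bc}
y^{\rm e}=Ky^{\rm l}+Hh
\end{equation}
with constant matrices $K,H$. Take $\sigma>0$ smaller than $\int_0^{\ell_i}|\mu|$ for every $i$ and every diagonal entry $\mu$ of $S_i$. Let $X$ be the Banach space of continuous functions on the rectangles $[0,\ell_i]\times[0,\sigma]$ that have a continuous time derivative, with norm $\|y\|_X=\sup|y|+\sup|\partial_ty|$.

\step{Step 1: one equation.}
Let $G$ and $\partial_tG$ be continuous, let $r^0,\beta$ be $C^1$, and consider the scalar problem
\[
\partial_xr+\mu(x)\partial_tr=G,\qquad r(\cdot,0)=r^0,\qquad r(0,\cdot)=\beta,
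\]
with $\mu>0$. (The case $\mu<0$ follows by reflecting $x$.) Put $r^1=(G(\cdot,0)-\frac d{dx}r^0)/\mu$, and assume the corner conditions $\beta(0)=r^0(0)$ and $\beta'(0)=r^1(0)$.

Let $\phi(x)=\int_0^x\mu$. The characteristics are the level curves of $p=t-\phi(x)$. Such a curve starts at the abscissa $x_*=0$ if $p\ge0$, and $x_*=\phi^{-1}(-p)$ if $p\le0$. Hence a solution must be given by
\begin{equation}\label{eq:char}
r(x,t)=\int_{x_*}^xG(\xi,p+\phi(\xi))\,d\xi+
\begin{cases}\beta(p),&p\ge0,\\ r^0(x_*),&p\le0.\end{cases}
\end{equation}
For $p<0$ we have $dx_*/dp=-1/\mu(x_*)$. Differentiating \eqref{eq:char} for $p\neq0$ therefore gives
\begin{equation}\label{eq:chart}
\partial_tr(x,t)=\int_{x_*}^x\partial_tG(\xi,p+\phi(\xi))\,d\xi+
\begin{cases}\beta'(p),&p>0,\\ r^1(x_*),&p<0.\end{cases}
\end{equation}
By the corner conditions, both formulas are continuous across $p=0$. The derivative of \eqref{eq:char} in $x$ at fixed $p$ is $G$. So \eqref{eq:char} defines a $C^1$ function, which is the unique solution. In both integrals, the interval has length at most $\sigma/\min\mu$.

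\step{Step 2: the linear system.}
Let the data be compatible. Replace the right-hand side $F(\cdot,y)$ in \eqref{eq:gen} by a given $G\in X$ with $G(\cdot,0)=F(\cdot,y^0)$. By the choice of $\sigma$, we have $p<0$ at the leaving end of each component. So \eqref{eq:char} determines $y^{\rm l}$ from $y^0$ and $G$ alone. By \eqref{eq:chart}, $y^{\rm l}$ is $C^1$, and its value and derivative at $t=0$ are the leaving components of $(y^0)^\partial$ and $(y^1)^\partial$. Now \eqref{eq:bc} determines $y^{\rm e}$, and compatibility gives the corner conditions.

The linear system thus has a unique solution $\Gamma G$. Apply \eqref{eq:char}--\eqref{eq:chart} first to $y^{\rm l}$, and then on the whole rectangles. Since $\sup|y^1|\le cd$ for $d\le1$, we get
\begin{equation}\label{eq:est}
\|\Gamma G-\Gamma\widetilde G\|_X\le c_0\sigma\|G-\widetilde G\|_X,
\qquad
\|\Gamma G\|_X\le c_0\big(d+\sigma\|G\|_X\big)\quad\text{if } d\le1,
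\end{equation}
where $c_0\ge1$ depends neither on $\sigma$ nor on the data.

\step{Step 3: the fixed point.}
The solutions of \eqref{eq:gen} on $[0,\sigma]$ are the fixed points of $y\mapsto\Gamma F(\cdot,y)$ among the $y\in X$ with $y(\cdot,0)=y^0$. By the product rule, $y\mapsto F(\cdot,y)$ is Lipschitz on the ball of radius $\rho$ in $X$, with a constant $\kappa_\rho$ independent of $\sigma$.

Two solutions on $[0,T]$ are bounded in $C^1$ by some $\rho$. By \eqref{eq:est}, they coincide on successive time intervals of any admissible length $\sigma<1/(c_0\kappa_\rho)$. This proves uniqueness.

For existence, take $\sigma=T/m$, with the integer $m$ so large that $\sigma$ is admissible and $c_0\sigma\kappa_1\le\frac12$. Let $2c_0d\le1$. The closed set $\{y\in X: y(\cdot,0)=y^0,\ \|y\|_X\le2c_0d\}$ contains the time-independent function $y^0$. By \eqref{eq:est}, our map sends this set into itself and is a contraction. The fixed point is a solution on $[0,\sigma]$. The equation bounds $\partial_xy$, so $\|y\|_{C^1}\le cd$.

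The state $y(\cdot,\sigma)$ is compatible with $h(\sigma+\cdot)$. For small $d$ we can therefore perform this construction $m$ times. Consecutive pieces share $y$ and $\partial_xy$ at their junction, hence also $\partial_ty$ by the equation. Together they form the required solution.
\end{proof}

\subsection{Hyperbolicity and nodal conditions}\label{sub:hyp}
Equation \eqref{eq:beam} has the form in \eqref{eq:gen}, with $S_i=A_i^{-1}$ and $F_i(x,y)=A_i^{-1}(\overline g_i(x,y)-\overline B_iy)$. Following \cite{Rod}, let
\[
L_i=\begin{bmatrix}U_i\mathbf C_i^{-1/2}&D_iU_i\mathbf C_i^{1/2}\\ U_i\mathbf C_i^{-1/2}&-D_iU_i\mathbf C_i^{1/2}\end{bmatrix}.
\]
This matrix is $C^1$ and invertible. Assumption \ref{as} gives $U_i\mathbf C_i^{-1/2}\mathbf M_i^{-1}=D_i^2U_i\mathbf C_i^{1/2}$, and so $L_iA_i=\diag(-D_i,D_i)L_i$. Thus (H1) holds. For (H2) we use the fact that entering waves bring energy into the beam.

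\begin{lemma}\label{lem:power}
If $\zeta=(v,z)\ne0$ lies in the entering subspace of $A_i^{-1}$ at the end $\mathbf x_i^n$, then $\tau_i^n\,v\cdot z>0$.
\end{lemma}

\begin{proof}
Let $Q=\diag(\mathbf M_i,\mathbf C_i)$ at this end. The matrix $QA_i=-\left[\begin{smallmatrix}0&\mathbf I\\ \mathbf I&0\end{smallmatrix}\right]$ is symmetric, so the eigenspaces of $A_i$ are $Q$-orthogonal. Write $\zeta=\sum_\lambda\zeta_\lambda$, where $A_i\zeta_\lambda=\lambda\zeta_\lambda$ and $\tau_i^n\lambda<0$. Then
$2\tau_i^n\,v\cdot z=-\tau_i^n\,\zeta^\intercal QA_i\zeta=\sum_\lambda|\lambda|\,\zeta_\lambda^\intercal Q\zeta_\lambda>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exist}]
The node $n$ carries $6\,\#\mathcal I^n$ scalar conditions, which makes $12N$ in total. Suppose that entering vectors $(v_i,z_i)$, $i\in\mathcal I^n$, satisfy the conditions at $n$ with $q_n=0$. Since the $\overline R_i$ are orthogonal, \eqref{eq:trans} or \eqref{eq:simple} gives $\sum_i\tau_i^n\,v_i\cdot z_i=0$. By Lemma \ref{lem:power}, all these vectors vanish. So (H2) holds and Lemma \ref{lem:wp} applies.
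\end{proof}

\section{Controllability of nodal profiles}\label{sec:control}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,nd/.style={circle,draw,inner sep=1.5pt}]
\node[nd] (n1) at (0,3) {1};
\node[nd] (n2) at (-0.9,1.5) {2};
\node[nd] (n3) at (0.9,1.5) {3};
\node[nd] (n4) at (-1.8,0) {4};
\node[nd] (n5) at (1.8,0) {5};
\draw[->] (n1)--node[left]{\scriptsize 1}(n2);
\draw[->] (n1)--node[right]{\scriptsize 2}(n3);
\draw[->] (n2)--node[below]{\scriptsize 3}(n3);
\draw[->] (n2)--node[left]{\scriptsize 4}(n4);
\draw[->] (n3)--node[right]{\scriptsize 5}(n5);
\node[right] at (2.6,3) {$\theta=a+b$ \ (profiles)};
\node[right] at (2.6,1.5) {$\theta=b$};
\node[right] at (2.6,0) {$\theta=0$ \ (controls)};
\end{tikzpicture}
\caption{The A-shaped network and the time shift $\theta$.}\label{fig}
\end{figure}

\begin{proof}[Proof of Theorem \ref{th:control}]
We construct a function $y$ that satisfies the equations, the initial condition, the transmission conditions and the profiles. The controls will be its traces. Throughout, $d$ is assumed small enough.

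\step{Step 1: the time shift.}
Since $T^*>\overline T$, we can fix $a>\max\{T_1,T_2\}$ and $b>\max\{T_4,T_5\}$ with $a+b<T^*$. Define the $C^1$ functions
\[
\theta_i(x)=b+\frac a{T_i}\int_x^{\ell_i}\!\Lambda_i\quad(i=1,2),\qquad
\theta_3(x)=b,\qquad
\theta_i(x)=\frac b{T_i}\int_x^{\ell_i}\!\Lambda_i\quad(i=4,5).
\]
They take values in $[0,a+b]$. They agree at each node $n$, with common values $\vartheta_1=a+b$, $\vartheta_2=\vartheta_3=b$ and $\vartheta_4=\vartheta_5=0$. For $i\ne3$ we have $-\theta_i'>\Lambda_i$, and hence
\begin{equation}\label{eq:pos}
1/\lambda_i^k-\theta_i'>0\qquad\text{for all }k\text{ and all }i\neq3 .
\end{equation}

\step{Step 2: an auxiliary solution.}
Extend $q_1,q_2,q_3$ to $[0,2T]$ by their tangent lines at $T$. At the nodes $n=4,5$, prescribe for the moment the compatible data $z_n^0(\ell_n)+t\,z_n^1(\ell_n)$. Theorem \ref{th:exist} gives a solution $y^f$ on $[0,2T]$ with $\|y^f\|_{C^1}\le cd$.

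On $[T^*,T]$, the pair $e_i=\overline y_i-y_i^f(0,\cdot)$, $i=1,2$, satisfies \eqref{eq:trans} at the node $1$ with zero right-hand side. This remains true when we extend it to $[0,2T]$ by its tangent lines at $T^*$ and $T$. Fix $\chi\in C^1(\R)$ with $\chi=0$ on $(-\infty,a+b]$ and $\chi=1$ on $[T^*,\infty)$, and set
\[
\eta_i=y_i^f(0,\cdot)+\chi e_i,\qquad i=1,2 .
\]
This pair satisfies \eqref{eq:trans} at the node $1$ with right-hand side $q_1$. It equals $(\overline y_1,\overline y_2)$ on $[T^*,T]$, and $\|\eta_i\|_{C^1}\le cd$.

\step{Step 3: the forward problem in the new time.}
For $s\in[0,T]$, put $u_i^f(x,s)=y_i^f(x,s+\theta_i(x))$, and consider
\begin{equation}\label{eq:tilt}
\left\{
\begin{aligned}
&\partial_xu_i+(A_i^{-1}-\theta_i'\,\mathbf I)\,\partial_su_i=F_i(x,u_i),&&i=1,\dots,5,\\
&u\text{ satisfies \eqref{eq:trans} with right-hand side }q_n(s+\vartheta_n),&&n=2,3,\\
&u_i(0,s)=\eta_i(s+\vartheta_1),&&i=1,2,\\
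&u(\cdot,0)=u^f(\cdot,0).
\end{aligned}\right.
\end{equation}
Nothing is imposed at the nodes $4$ and $5$. There are $18+18+24=60$ scalar boundary conditions, so this is a system of the form \eqref{eq:gen}. Its coefficients do not depend on the data. We check the assumptions of Lemma \ref{lem:wp}.

Hypothesis (H1) holds with the same $L_i$ as before, by \eqref{eq:pos} and because $\theta_3'=0$. For $i\ne3$, the entering subspace is now $\R^{12}$ at $x=0$ and $\{0\}$ at $x=\ell_i$. On the edge $3$ the entering subspaces are unchanged.

For (H2), take an element of $E$ that satisfies the homogeneous boundary conditions. It vanishes at the node $1$, and at the ends $x=\ell_i$ for $i\neq3$. At the node $2$, the state of edge $1$ is therefore zero. By continuity, the velocities of the edges $3$ and $4$ are zero. By Lemma \ref{lem:power}, the whole state of edge $3$ is zero. The Kirchhoff condition then gives $z_4=0$. The same argument applies at the node $3$, with the edges $2,3,5$ in place of $1,3,4$. This proves (H2).

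Finally, by \eqref{eq:idea}, $u^f$ satisfies \eqref{eq:tilt} except for the term $(\chi e_i)(s+\vartheta_1)$ in the third line. This term vanishes at $s=0$ together with its derivative, so the data are compatible. Their norm is at most $cd$. Lemma \ref{lem:wp} thus gives a solution $u$ of \eqref{eq:tilt} on $[0,T]$, with $\|u\|_{C^1}\le cd$.

\step{Step 4: return to the original time.}
For $t\in[0,T]$, define
\[
y_i(x,t)=\begin{cases}y_i^f(x,t),&t\le\theta_i(x),\\ u_i(x,t-\theta_i(x)),&t\ge\theta_i(x).\end{cases}
\]
The functions $u$ and $u^f$ agree at $s=0$ and solve the same equation, whose matrix is invertible. So their first derivatives also agree at $s=0$. Hence $y$ is $C^1$ and $\|y\|_{C^1}\le cd$. It solves \eqref{eq:beam} by \eqref{eq:idea}, and $y(\cdot,0)=y^0$ because $\theta_i\ge0$.

At the nodes $n=2,3$, the conditions \eqref{eq:trans} are inherited from $y^f$ for $t\le\vartheta_n$, and from $u$ for $t\ge\vartheta_n$. At the node $1$ we have $y_i(0,\cdot)=\eta_i$ on $[0,T]$, which gives both \eqref{eq:trans} and the profiles.

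Set $q_n=z_n(\ell_n,\cdot)$ for $n=4,5$. Then $\|q_n\|_{C^1}\le cd$, and $y$ solves the network with these controls. It is the only solution, by Theorem \ref{th:exist}.
\end{proof}

\section{Concluding remarks and outlook}\label{sec:conclusion}

\noindent\textbf{More general networks.}
The proof above never orders the edges, so it extends to other graphs once a time shift is available. We use the configuration of \cite[Section 6]{LRW}. Let $\mathcal P$ be a set of charged nodes. Suppose that each edge incident with a node $n\in\mathcal P$ is the first edge of a chosen path starting at $n$, without repeated nodes, called a \emph{control path}. We require these paths to be \emph{disjoint}: two of them share no node other than a common starting point. The controls are the $q_n$ at the last nodes of the paths. Let $t_i=\int_0^{\ell_i}\min_k|\lambda_i^k|^{-1}dx$.

\begin{theorem}\label{th:general}
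Consider a network with disjoint control paths, under Assumption \ref{as}, and let $T>T^*>0$. Suppose that there are numbers $\vartheta_n\in[0,T^*)$ such that, for each edge $i$ with ends $n$ and $m$,
\begin{equation}\label{eq:clock}
\begin{aligned}
\vartheta_n-\vartheta_m&>T_i&&\text{if a control path runs through $i$ from $n$ to $m$},\\
|\vartheta_n-\vartheta_m|&<t_i&&\text{if $i$ lies on no control path}.
\end{aligned}
\end{equation}
Let the initial and nodal data satisfy the compatibility conditions that do not involve the controls. At each charged node, let profiles on $[T^*,T]$ be given for all incident beams, satisfying the nodal conditions there. If the total $C^1$ norm $d$ of the data and profiles is small enough, then there are $C^1$ controls for which the network has a unique solution on $[0,T]$, and this solution attains the profiles. The solution and the controls have $C^1$ norm at most $cd$.
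\end{theorem}

\begin{proof}
Interpolate the $\vartheta_n$ by functions $\theta_i$ whose derivative is a constant multiple of $\Lambda_i$ on the control paths, and of $\min_k|\lambda_i^k|^{-1}$ elsewhere. By \eqref{eq:clock}, the shift leaves the entering subspaces unchanged off the paths. On an edge of a path, it makes them $\R^{12}$ at the end where the path enters and $\{0\}$ at the other end.

Steps 2 and 4 of Section \ref{sec:control} carry over, with compatible affine data at the controlled nodes and with $\chi=0$ up to the time $\max_n\vartheta_n$. In Step 3, prescribe the whole state at the charged nodes, and drop the six conditions containing $q_n$ at each controlled node. Each path adds six conditions and removes six, so there are still $12N$. Hypothesis (H1) and compatibility hold as before.

It remains to check (H2). It is trivial at a charged node. At a node on no path, it follows as in the proof of Theorem \ref{th:exist}. At any other node, a path arrives through an edge whose entering subspace is $\{0\}$. All velocities at this node then vanish, and so do the states of the edges off the path, by Lemma \ref{lem:power}. If the path continues, the Kirchhoff condition shows that the state of its next edge vanishes too.
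\end{proof}

\noindent\textbf{The waiting time.}
On the A-shaped network, for small $\epsilon>0$, the conditions \eqref{eq:clock} hold with $\vartheta_4=\vartheta_5=0$ and
\begin{gather*}
\vartheta_2=\max\{T_4,\,T_5-t_3+\epsilon\}+\epsilon,\qquad
\vartheta_3=\max\{T_5,\,T_4-t_3+\epsilon\}+\epsilon,\\
\vartheta_1=\max\{\vartheta_2+T_1,\,\vartheta_3+T_2\}+\epsilon .
\end{gather*}
So Theorem \ref{th:control} remains true with $\overline T$ replaced by
\[
\max\{T_1+T_4,\ \ T_2+T_5,\ \ T_1+T_5-t_3,\ \ T_2+T_4-t_3\}.
\]
This number never exceeds $\overline T$, and it is strictly smaller when $(T_1-T_2)(T_4-T_5)<0$. We do not claim that it is optimal. Likewise, \eqref{eq:clock} is only a sufficient condition, and we make no claim about networks on which it cannot be met.

\end{document}
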